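# A Short Analysis of Optimal Non-Uniform Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximation of a target distribution $\boldsymbol t$ with $n$ entries by an $M$-type distribution $\boldsymbol d$ is considered, with error $\mathbb D(\boldsymbol d\Vert\boldsymbol t)$. Böcherer showed that a greedy algorithm finds a best approximation in $\mathcal O(Mn)$ operations and that, for fixed $\boldsymbol t$, the error is $\mathcal O(1/M)$. A short self-contained proof of the complete result is given. Optimality is obtained by removing one unit from a competing solution, and the rate is obtained by rounding down. The same two steps give optimality and convergence for targets with countably infinite support.

## I. Introduction

The input probability mass function (pmf) that achieves the capacity of a discrete memoryless channel need not be uniform, whereas many codes produce uniform symbols. Gallager's remedy [1, p. 208] is to code over $M$ equally likely symbols and to map them, possibly many-to-one, to the channel inputs. The input pmfs that can be realized in this way are the *$M$-type* pmfs, whose entries are integer multiples of $1/M$. If such a pmf $\boldsymbol d$ replaces the capacity-achieving pmf $\boldsymbol t$, the loss in mutual information is at most the relative entropy $\mathbb D(\boldsymbol d\Vert\boldsymbol t)$, see [3, Sec. I-A].

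Two questions arise:

- **Q1** How small can $\mathbb D(\boldsymbol d\Vert\boldsymbol t)$ be made with $M$ symbols?
- **Q2** How can a minimizing $M$-type pmf be computed?

In [2, Props. 3 and 4], Böcherer answers both for targets with $n<\infty$ entries. The minimum is at most $T/M$ with $T$ independent of $M$, and a greedy algorithm attains it in $\mathcal O(Mn)$ operations. Böcherer and Geiger [3] sharpen the rate and treat infinite support. The algorithm is an instance of the marginal allocation method of Gross [4] and Fox [5], and other proofs of its optimality are given in [6] and [7].

In this work, we prove Böcherer's result with one counting inequality for Q1 and one induction step for Q2. We need no auxiliary lemma, optimality criterion, or case distinction for ties. The proof holds for every $M\ge1$ and gives the bound $(n-1)/M$. The bound in [2] is $1/(Mt_{\min})$, where $t_{\min}$ is the smallest positive entry of $\boldsymbol t$.

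Both steps have precedents. Scaling up and rounding down is the idea behind Jefferson's apportionment method [8], and Szewczyk [9, Thm. 2] uses its mirror image, rounding up, for the reverse relative entropy $\mathbb D(\boldsymbol t\Vert\boldsymbol d)$. The value of our bound also follows from a random sampling estimate of Paninski [10, Prop. 1]. The induction adapts the augmentation argument for matroids [11]. Its inequality is the separable case of an exchange property studied by Murota and Shioura [12], who also treat minimization for successive values of the coordinate sum [13]. Our contribution is to reduce the whole theorem to these two steps. No cited result is used in the proofs.

Sec. II fixes notation. Sec. III answers Q1 and Sec. IV answers Q2, which completes the proof. Sec. V compares it with earlier proofs, and Sec. VI gives two refinements.

## II. Problem Statement

Let $\boldsymbol t=(t_1,\dots,t_n)$ be a pmf and let $M$ be a positive integer. The task is to minimize

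$$
\mathbb D(\boldsymbol d\Vert\boldsymbol t)=\sum_i d_i\log\frac{d_i}{t_i}
$$

over the $M$-type pmfs $\boldsymbol d$. Logarithms are natural and $0\log0=0$.

A symbol with $t_i=0$ has infinite cost, so neither a minimizer nor the greedy algorithm uses it. We delete such symbols, which can only decrease $n$, and assume that all $t_i$ are positive.

An *$m$-allocation* is a vector of non-negative integers with sum $m$. The $M$-type pmfs are thus the vectors $\boldsymbol b/M$ with $\boldsymbol b$ an $M$-allocation. We write $\boldsymbol e_i$ for the $i$th unit vector.

## III. Convergence Rate

Put $L=M+n-1$. Since $\lfloor x\rfloor>x-1$, we have

$$
\sum_{i=1}^n\lfloor Lt_i\rfloor>L-n=M-1. \tag{1}
$$

The non-negative integers $\lfloor Lt_i\rfloor$ therefore sum to at least $M$. Discarding surplus units in any way leaves an $M$-allocation $\boldsymbol b$ with $b_i\le Lt_i$ for all $i$. For $\boldsymbol p=\boldsymbol b/M$, every ratio $p_i/t_i$ is at most $L/M$, so $\mathbb D(\boldsymbol p\Vert\boldsymbol t)\le\log(L/M)$. Together with $\log(1+x)\le x$, this proves the following.

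**Proposition 1.** *For every $M\ge1$, some $M$-type pmf $\boldsymbol p$ satisfies*

$$
\mathbb D(\boldsymbol p\Vert\boldsymbol t)\le\log\Bigl(1+\frac{n-1}{M}\Bigr)\le\frac{n-1}{M}. \tag{2}
$$

## IV. Optimal $M$-type Approximation

### A. Integer Formulation

Define

$$
f_i(x)=x\log\frac{x}{t_i},\qquad F(\boldsymbol b)=\sum_i f_i(b_i),\qquad \Delta_i(k)=f_i(k)-f_i(k-1).
$$

Every $M$-allocation $\boldsymbol b$ satisfies

$$
\mathbb D(\boldsymbol b/M\,\Vert\,\boldsymbol t)=\frac{F(\boldsymbol b)}{M}-\log M, \tag{3}
$$

so it suffices to minimize $F$. Because $x\log x$ is convex on $[0,\infty)$, the increment $\Delta_i(k)$ is non-decreasing in $k\ge1$.

### B. Algorithm

The algorithm of [2] is the following.

> **Algorithm 1.** Start from $\boldsymbol c=\boldsymbol 0$. In each of $M$ iterations, pick any index $j$ that minimizes $\Delta_j(c_j+1)$ and replace $\boldsymbol c$ by $\boldsymbol c+\boldsymbol e_j$. Output $\boldsymbol c/M$.

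**Proposition 2.** *After $m$ iterations, $0\le m\le M$, the vector $\boldsymbol c$ minimizes $F$ over all $m$-allocations.*

### C. Proof of Proposition 2

We use induction on $m$. The only $0$-allocation is $\boldsymbol 0$. Suppose the claim holds for some $m<M$. Let $j$ be the index picked next, and let $\boldsymbol b$ be any $(m+1)$-allocation.

Since $\boldsymbol b$ has a larger sum than $\boldsymbol c$, there is an $i$ with $b_i\ge c_i+1$. Then $\boldsymbol b-\boldsymbol e_i$ is an $m$-allocation, and

$$
\begin{aligned}
F(\boldsymbol b)&=F(\boldsymbol b-\boldsymbol e_i)+\Delta_i(b_i)\\
&\overset{\text{(a)}}{\ge}F(\boldsymbol c)+\Delta_i(c_i+1)\\
&\overset{\text{(b)}}{\ge}F(\boldsymbol c)+\Delta_j(c_j+1)=F(\boldsymbol c+\boldsymbol e_j).
\end{aligned} \tag{4}
$$

Step (a) uses the induction hypothesis for the first term and $b_i\ge c_i+1$ for the second. Step (b) is the choice of $j$. ∎

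### D. Complexity

An iteration evaluates $n$ increments and selects a smallest one. Counting each arithmetic operation, logarithm, and comparison as one operation, the $M$ iterations cost $\mathcal O(Mn)$.

### E. Summary

A minimizer does at least as well as the pmf of Prop. 1, and Algorithm 1 outputs a minimizer by (3) and Prop. 2. We have proved the main result of [2].

**Proposition 3.** *Let $\boldsymbol t$ be any pmf with $n<\infty$ entries. For each $M\ge1$, let $\boldsymbol d_M$ be an $M$-type pmf with least $\mathbb D(\boldsymbol d_M\Vert\boldsymbol t)$.*

1. *We have $\mathbb D(\boldsymbol d_M\Vert\boldsymbol t)\le(n-1)/M$. In particular, the bound $T/M$ holds with $T=n>0$.*
2. *The error $\mathbb D(\boldsymbol d_M\Vert\boldsymbol t)$ tends to zero as $M\to\infty$.*
3. *However ties are broken, Algorithm 1 outputs such a minimizer in $\mathcal O(Mn)$ operations.*

Once zero entries are deleted, we have $n\le1/t_{\min}$. The constant is then never larger than the one obtained in [2].

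## V. Overview: Earlier Proofs

We list the steps of the earlier arguments that the proof above avoids.

### A. Previous Proofs: Optimality

The proof in [2, Sec. IV-C] maintains an optimal $M$-allocation that dominates the current vector entry by entry. When a greedy step would break the domination, one unit of the optimal allocation is moved, and the cases of strict inequality and equality are treated separately. A last argument identifies the two vectors at termination.

The standard alternative passes through a criterion for optimality. Geiger and Böcherer [6, App. A] expand $F$ into increments and bound it below by the sum of the $M$ smallest ones. They show that some allocation attains this bound, and then that the greedy allocation does. Niemeyer and Niemeyer [7, Thm. 6.2] use the criterion that no used increment exceeds an unused one. They prove it sufficient by summing separately over the entries where a competitor is larger and where it is smaller. Either version has two parts: the criterion implies optimality, and the algorithm meets the criterion.

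In (4), the induction hypothesis is optimality itself, so no second property has to be formulated or verified. Only one increment of the competitor is examined.

### B. Previous Proofs: Convergence Rate

In [2, Secs. II and III], a quantizer is built from the cumulative distribution function. Its support and entrywise error are controlled, and the additive error is converted into a bound on the ratios $d_i/t_i$. In [3, eq. (42)], largest-remainder rounding takes the place of this quantizer. The sampling argument [10] bounds relative entropy by means of the $\chi^2$-divergence and then averages, using Jensen's inequality and the multinomial variances.

The count (1) bounds the ratios directly. No error estimate or moment computation is needed, and it does not matter which surplus units are discarded.

## VI. Refinements

The two results below are not needed for Prop. 3. They show that the same steps also reach the later improvements in [3], apart from the form of the constants.

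### A. Quadratic Rate

Let $2\le n<\infty$, and take $L$, $\boldsymbol b$, and $\boldsymbol p$ from Sec. III. The vector $\boldsymbol r=(L\boldsymbol t-\boldsymbol b)/(n-1)$ is non-negative and sums to one, and

$$
\boldsymbol p-\boldsymbol t=\frac{n-1}{M}(\boldsymbol t-\boldsymbol r).
$$

Using $\log x\le x-1$, we obtain

$$
\mathbb D(\boldsymbol p\Vert\boldsymbol t)\le\sum_i\frac{p_i^2}{t_i}-1=\sum_i\frac{(p_i-t_i)^2}{t_i}=\frac{(n-1)^2}{M^2}\Bigl(\sum_i\frac{r_i^2}{t_i}-1\Bigr).
$$

Since $\sum_i r_i^2\le1$, and since the error is zero for $n=1$, we get the following bound.

**Proposition 4.** *For every pmf $\boldsymbol t$ with $n<\infty$ entries and every $M\ge1$,*

$$
\mathbb D(\boldsymbol d_M\Vert\boldsymbol t)\le\frac{(n-1)^2}{t_{\min}M^2}.
$$

The order $1/M^2$ is that of [3, Prop. 4]. The bound there assumes $M\ge n$ and has the constant $n/(2t_{\min})$, which is better than ours for $n\ge3$.

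### B. Infinite Support

Let $\boldsymbol t$ have entries $t_1\ge t_2\ge\dots>0$. Allocations have finite support, so $F$ is a finite sum. The minimum in each iteration of Algorithm 1 exists: only finitely many indices are in use, and among the others the first has the least increment $\Delta_i(1)=-\log t_i$. Hence (3) and the proof of Prop. 2 apply unchanged.

Put $S_k=t_1+\dots+t_k$ and $\boldsymbol t'=(t_1,\dots,t_k)/S_k$. Every pmf $\boldsymbol p$ on the first $k$ symbols satisfies

$$
\mathbb D(\boldsymbol p\Vert\boldsymbol t)=\mathbb D(\boldsymbol p\Vert\boldsymbol t')+\log\frac1{S_k}.
$$

Applying Prop. 1 to $\boldsymbol t'$ gives the next result.

**Proposition 5.** *For a pmf $\boldsymbol t$ with entries $t_1\ge t_2\ge\dots>0$ and any $M\ge1$, Algorithm 1 outputs an optimal $M$-type pmf $\boldsymbol d_M$, and*

$$
\mathbb D(\boldsymbol d_M\Vert\boldsymbol t)\le\frac{k-1}{M}+\log\frac1{S_k}\qquad\text{for every }k\ge1.
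$$

*The choice $k=\lceil\sqrt M\rceil$ shows that $\mathbb D(\boldsymbol d_M\Vert\boldsymbol t)\to0$ as $M\to\infty$.*

This recovers [3, Prop. 3 and Cor. 3]. There, convergence is derived from a reverse Pinsker inequality, bounds on the ratios and on the variational distance, and an analysis of the support size of $\boldsymbol d_M$.

### C. Conclusions

Böcherer's theorem rests on the count (1) and the induction step (4). Apart from $\log(1+x)\le x$, the first needs only that the logarithm is increasing, and the second only that $x\log x$ is convex. Neither involves the smallest target probability, which is why infinite support requires so little extra work.

## References

Numbered statements in [2], [3], [6], [7], and [9] refer to the arXiv versions.

[1] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[2] G. Böcherer, "Optimal non-uniform mapping for probabilistic shaping," in *Proc. Int. ITG Conf. Systems, Communications and Coding*, 2013. arXiv:1208.1116.

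[3] G. Böcherer and B. C. Geiger, "Optimal quantization for distribution synthesis," *IEEE Trans. Inf. Theory*, vol. 62, 2016. arXiv:1307.6843.

[4] O. Gross, "A class of discrete-type minimization problems," RAND Research Memorandum RM-1644, 1956.

[5] B. Fox, "Discrete optimization via marginal analysis," *Management Science*, vol. 13, 1966.

[6] B. C. Geiger and G. Böcherer, "Greedy algorithms for optimal distribution approximation," *Entropy*, vol. 18, 2016. arXiv:1601.06039.

[7] H. F. Niemeyer and A. C. Niemeyer, "Apportionment methods," *Math. Social Sciences*, vol. 56, 2008. arXiv:1510.07528.

[8] M. L. Balinski and H. P. Young, "The Jefferson method of apportionment," IIASA Professional Paper PP-76-006, 1976.

[9] K. Szewczyk, "Linear KL-optimal frequency normalisation," arXiv:2605.00579, 2026.

[10] L. Paninski, "Estimation of entropy and mutual information," *Neural Computation*, vol. 15, 2003.

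[11] J. Edmonds, "Matroids and the greedy algorithm," *Math. Programming*, vol. 1, 1971.

[12] K. Murota and A. Shioura, "Simpler exchange axioms for M-concave functions on generalized polymatroids," *Japan J. Indust. Appl. Math.*, vol. 35, 2018.

[13] K. Murota and A. Shioura, "M-convex function on generalized polymatroid," *Math. Oper. Res.*, vol. 24, 1999.
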